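# The Reliability Exponent of Intrusion Tolerance and the Price of Local Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how reliable a replicated system can be made by recovering nodes on the basis of noisy intrusion alerts. The system fails when a fraction $\alpha$ of its voting nodes is compromised, recoveries have an average frequency of at most $F$ per node, and nodes do not crash. For $n$ identical nodes with independent intrusions and enough capacity for parallel recoveries, we prove that the smallest unavailability over all control strategies is $\exp(-nE(F)+O(\sqrt n))$. The exponent $E(F)$ is explicit in the stationary belief of a single node under a threshold strategy. Nevertheless, with informative alerts and outside a degenerate case, every architecture in which nodes decide locally when to recover has a strictly smaller exponent.

We also solve the problem to first order for a fixed set of nodes, when intrusions and recoveries are rare and only recovery removes an intrusion. Here nodes may differ, intrusions may be dependent, and one recovery at a time suffices. If intrusions are independent or the detectors are equally accurate, coordinating the recoveries lowers the unavailability by a factor that tends to $(f+1)!$, where $f$ is the tolerance threshold.

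## I. Introduction

A replicated service stays correct as long as few enough of its nodes are compromised at the same time. Since intrusions accumulate, nodes must be recovered, either on a schedule [5], [7] or in response to alerts [6]. The designer of such a service faces a basic question: *given a detector, a number of nodes, and a recovery budget, how small can the probability of failure be?*

Hammar and Stadler [1] approach the design through feedback control. In their architecture, TOLERANCE, a node recovers when its own belief of being compromised crosses a threshold, and a system controller adjusts the replication factor. They prove that threshold strategies are optimal on each level, and they outperform periodic recovery on a testbed.

The two levels are optimized separately, however, and the node objective does not involve system failure. It is therefore unclear how far the architecture is from the best possible one. Later work treats all replicas in a single partially observed control problem [3], [4]. That problem has $2^n$ states and is solved approximately.

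In this paper, we answer the question in two regimes, with lower bounds that hold for all strategies and algorithms that match them. Single-node threshold strategies turn out to determine the optimal exponent of a large system, but nodes that run them in isolation cannot attain it. The reason is that many nodes can be moderately suspicious at once. No node then has a reason to recover, although the system is close to failure.

Our contributions are the following.

1. We determine the optimal exponent of the unavailability, and of the probability of failing during a mission. The result covers identical, independent nodes with static or adaptive replication and enough parallel recovery capacity (Thm. 1). When parallel recoveries are unrestricted, an $O(n^2\log n)$-time rule attains it (Prop. 1).
2. We prove that local recovery strictly lowers this exponent, however the voting nodes are selected. This holds whenever alerts are informative and the exponent is non-degenerate (Thm. 2).
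3. We determine the optimal unavailability to first order for a fixed system with rare, persistent, and possibly dependent intrusions, both with and without coordination (Thm. 3).

## II. The Intrusion Tolerance Use Case

A service runs on a pool of $n$ nodes. Every node is exposed to an attacker and monitored by a detector. As in [1], detectors and controllers are out of the attacker's reach, and a recovery takes one time-step. We leave out crashes.

The nodes that take part in the consensus protocol form the *voting set*. With *static replication*, it is the whole pool. With *adaptive replication*, a controller selects it at each step and thereby sets the replication factor. Nodes outside the voting set remain exposed, monitored, and recoverable.

The service is correct while less than a fraction $\alpha$ of the voting nodes is compromised. Typical values are $\alpha=1/3$ [5] and $\alpha=1/2$ [8]. A smaller $\alpha$ leaves room for nodes that are being recovered, as in the condition $n\ge 2f+1+k$ of [1].

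## III. Formalizing Intrusion Tolerance as a Joint Control Problem

**Notation.** $\llbracket\cdot\rrbracket$ is the Iverson bracket, $x^+=\max(x,0)$, and $\mathrm{kl}(\alpha\|p)$ is the Kullback–Leibler divergence between two Bernoulli laws. The tail of a law $\nu$ is $\bar\nu(z)=\nu((z,\infty))$. We write $\nu\preceq\nu'$ if $\bar\nu\le\bar\nu'$.

### A. Nodes

We use the node model of [1] with zero crash probabilities. Node $i$ has a hidden state $S_{i,t}$, which is $0$ (healthy) or $1$ (compromised). It starts compromised with probability $p$. At step $t$, it emits an observation $O_{i,t}\sim Z(\cdot\mid S_{i,t})$ from a finite set. The controller then recovers $K_t\le k$ nodes and selects the next voting set $\mathcal N_{t+1}$.

A node that is healthy or recovered at step $t$ is compromised at step $t+1$ with probability $p$. Any other node stays compromised with probability $1-u$, where $u$ models software updates. All these draws are independent. We assume

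$$0<p<\alpha<1,\qquad u\ge0,\qquad p+u<1,\tag{A}$$

$$Z(o\mid s)\ge z_0>0\quad\text{for all }o,s.\tag{B}$$

The detector is *informative* if $Z(\cdot\mid0)\ne Z(\cdot\mid1)$.

### B. Strategies and Objective

A *strategy* $\pi$ bases its decisions on all observations so far and on a random seed. It is *local* if the decision to recover node $i$ depends only on the time, the seed, and the observations of node $i$. Local strategies may differ between nodes, vary over time, and share randomness. They may use all observations to select the voting set.

The system *fails at step $t$* if $\sum_{i\in\mathcal N_t}S_{i,t}\ge\alpha|\mathcal N_t|$. With static replication, this means that more than $f=\lceil\alpha n\rceil-1$ nodes are compromised. The *unavailability* and the *recovery frequency* are

$$U(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P[\text{failure at }t],\qquad F(\pi)=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\mathbb E[K_t].$$

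Fix a budget $F\in(0,1)$.

**Problem 1 (Optimal Availability).** Minimize $U(\pi)$ subject to $F(\pi)\le F$. The infimum is denoted by $U_n^\star(F)$.

A single failure may cause permanent damage, so we also consider the first failure.

**Problem 2 (Optimal Reliability).** Maximize the probability of no failure in steps $1,\dots,T$ subject to $\mathbb E\sum_{t\le T}K_t\le nFT$. The supremum is denoted by $R_n^\star(F,T)$.

### C. Beliefs

Let $X_{i,t}\in\mathcal X=[p,1-u]$ be the probability that $S_{i,t}=1$ given the seed and the observations before step $t$. Actions are functions of this information, so the likelihood factorizes over the nodes. The states $S_{1,t},\dots,S_{n,t}$ are therefore conditionally independent under every strategy.

We have $X_{i,1}=p$. If node $i$ is recovered at step $t$, then $X_{i,t+1}=p$. Otherwise $X_{i,t+1}=Y_{i,t}$, where $Y_{i,t}=y(X_{i,t},O_{i,t})$ and

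$$y(x,o)=p+(1-p-u)\,\frac{xZ(o\mid1)}{xZ(o\mid1)+(1-x)Z(o\mid0)}.\tag{1}$$

Let $P$ be the Markov kernel that takes $X_{i,t}$ to $Y_{i,t}$. The *risk* of a belief vector $\mathbf x\in\mathcal X^n$ is

$$r(\mathbf x)=\min_{\mathcal N}\ \mathbb P\Big[\sum_{i\in\mathcal N}S_i\ge\alpha|\mathcal N|\Big],\tag{2}$$

where the $S_i\sim\mathrm{Bernoulli}(x_i)$ are independent and $\mathcal N$ ranges over the permitted voting sets. The conditional probability of failure at step $t$ is at least $r(\mathbf X_t)$, with equality for the best voting set.

## IV. The Limits of Intrusion Tolerance

### A. Large Systems: The Reliability Exponent

Define a map $\Gamma_F$ on laws on $\mathcal X$ by

$$\overline{\Gamma_F\nu}(z)=\big(\overline{\nu P}(z)-F\big)^+,\qquad z\in\mathcal X.\tag{3}$$

This map updates the belief and then moves the top mass $F$ to $p$. It has a unique fixed point $\mu_F$ (Lemma 1). Thus $\mu_F$ is the stationary belief of one node under a threshold strategy, randomized at the threshold, that has recovery frequency $F$.

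Let $\psi_\theta(x)=\theta\alpha-\ln(1-x+xe^\theta)$. Set $\chi_\theta=\psi_\theta$ for static replication and $\chi_\theta=\psi_\theta^+$ for adaptive replication. We define the *reliability exponent* as

$$E(F)=\max_{\theta\ge0}\int\chi_\theta(x)\,\mu_F(dx).\tag{4}$$

**Theorem 1.** *Assume (A), (B), and*

$$k=n\qquad\text{or}\qquad k\ge n\big(F+\sqrt{E(F)/2}\,\big).\tag{C}$$

*Then, for static and for adaptive replication, as $n\to\infty$,*

$$\ln U_n^\star(F)=-nE(F)+O(\sqrt n),\tag{5}$$

$$\ln\big(1-R_n^\star(F,T)\big)=\min\{0,\ \ln T-nE(F)\}+O(\sqrt n),\tag{6}$$

*where (6) holds uniformly in $T\ge n$. The lower bounds hold for every $k$.*

*Proof.* See Appendix B.

Theorem 1 reduces a control problem with $2^n$ hidden states to a fixed point for one node. By (6), the longest mission that the system can survive lasts $e^{nE(F)+O(\sqrt n)}$ steps.

The main difficulty is the lower bound. A controller can save recoveries and spend them in bursts, and it can react to rare events at no average cost. Moreover, the exponent is convex in the belief distribution, so averaging over time does not rule out a gain from oscillation.

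We show instead that the advantage of any strategy over $\mu_F$ behaves like a queue that is fed by recoveries and drained at rate $F$. If the strategy spends less than $F$, the queue is empty a positive fraction of the time. At those times, the beliefs are at least as bad as $\mu_F$ at every quantile.

**Corollary 1.** *Assume (A), (B), $k=n$, and $E(F)>0$. As $\varepsilon\to0$, the smallest pool that achieves unavailability $\varepsilon$ has $\ln(1/\varepsilon)/E(F)+O(\sqrt{\ln(1/\varepsilon)})$ nodes.*

*Proof.* Solve (5) for $n$. ∎

**Corollary 2.** *Assume (B). Let $u=0$ and $F=\kappa p$ with $\kappa>1$ fixed, and let $p\to0$. For every fixed informative detector, $E(F)=(\alpha+o(1))\ln(1/p)$. For an uninformative detector, $E(F)\le1+\ln(2\kappa)$.*

*Proof.* See Appendix E.

The uninformative case bounds all strategies that ignore alerts, including periodic recovery. In this regime, feedback therefore reduces the required number of nodes by a factor $\Omega(\ln(1/p))$. To first order, any informative detector gives the same exponent as recovering every node at every step.

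### B. Large Systems: The Price of Local Recovery

**Theorem 2.** *Assume (A), (B), an informative detector, and*

$$E(F)>0\ \ \text{(static replication)},\qquad E(F)>F\,\mathrm{kl}(\alpha\|p)\ \ \text{(adaptive replication)}.\tag{D}$$

*Then there is an $\eta>0$ such that, for all large $n$, every local strategy with $F(\pi)\le F$ satisfies*

$$U(\pi)\ge e^{-n(E(F)-\eta)}.$$

*Proof.* See Appendix C.

Under (C), local recovery is thus worse than the optimum by a factor that is exponential in $n$.

Assumption (D) cannot be dropped. In the static case, it only excludes a zero exponent. In the adaptive case, the exponent $F\,\mathrm{kl}(\alpha\|p)$ is achieved without alerts, by recovering nodes in turn and letting only the freshly recovered ones vote.

### C. Fixed Systems: Rare and Dependent Intrusions

We now fix $n$ and $m=f+1\le n$, use static replication, and set $u=0$. We generalize the model in two ways.

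First, node $i$ has its own detector $Z_i$, which satisfies (B) and has accuracy $D_i=D_{\mathrm{KL}}(Z_i(\cdot\mid1)\,\|\,Z_i(\cdot\mid0))>0$.

Second, intrusions may be dependent. Let $\mathcal I_t$ be the set of compromised nodes, with $\mathcal I_0=\emptyset$. A node $i$ that is healthy or recovered at step $t$ is compromised at step $t+1$ with probability $p\,c_i(\mathcal I_t)$. The coefficients $c_i(\cdot)\in(0,1]$ are fixed and arbitrary. This form covers lateral movement, including the intrusion probabilities of [3].

For a sequence $\sigma=(i_1,\dots,i_m)$ of distinct nodes, define

$$c(\sigma)=\prod_{j=1}^m c_{i_j}(\{i_1,\dots,i_{j-1}\}),$$

$$v(\sigma)=\mathrm{vol}\Big\{a_1>\dots>a_m>0:\ \sum_jD_{i_j}a_j\le1\Big\}=\frac1{m!}\prod_{j=1}^m\frac1{D_{i_1}+\dots+D_{i_j}},$$

$$v_{\rm loc}(\sigma)=\mathrm{vol}\Big\{a_1>\dots>a_m>0:\ \max_jD_{i_j}a_j\le1\Big\}.$$

Let $U_n^{\rm loc}(F)$ be the infimum in Prob. 1 over local strategies, with $k=n$.

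**Theorem 3.** *In this model, let $p\to0$ and $F\to0$ with $F\ge\kappa p$ for a fixed $\kappa>1$, and put $\Lambda=\ln(1/F)$. Then, for every $k\ge1$,*

$$U_n^\star(F)\sim(p\Lambda)^m\sum_\sigma c(\sigma)v(\sigma),\qquad U_n^{\rm loc}(F)\sim(p\Lambda)^m\sum_\sigma c(\sigma)v_{\rm loc}(\sigma).\tag{7}$$

*If no $c_i(\mathcal I)$ depends on $\mathcal I$, or if all $D_i$ are equal, then*

$$U_n^{\rm loc}(F)\big/U_n^\star(F)\to(f+1)!.\tag{8}$$

*Proof.* See Appendix D.

The factorial is the volume ratio of a box and a simplex. A recovery is affordable once about $\Lambda$ nats of evidence have accumulated. A local controller needs this evidence from each intrusion separately, whereas a coordinated controller adds it up over the intrusions.

## V. Computing the Control Strategies

Algorithm 1 applies to the model of §III with $k=n$. Its only design parameter is a risk level $\varepsilon\ge r(p,\dots,p)$. Rules of this form originate in parallel change detection [9]–[11].

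> **Algorithm 1: Risk-limited recovery $\pi_\varepsilon$.** At each step:
> 1. Compute $Y_{1,t},\dots,Y_{n,t}$ from (1).
> 2. Find the smallest $j$ such that replacing the $j$ largest values by $p$ gives a vector with risk at most $\varepsilon$.
> 3. Recover those $j$ nodes, and select a voting set that attains (2).

The best voting set of a given size consists of the nodes with the lowest beliefs. Hence (2) can be evaluated in $O(n^2)$ operations by convolving the Bernoulli laws in increasing order. Binary search over $j$ gives $O(n^2\log n)$ operations per step.

**Proposition 1.** *Assume (A), (B), and $k=n$. For every $n$, every $T$, and every strategy $\pi$,*

$$\mathbb E_{\pi_\varepsilon}\sum_{t\le T}K_t\le\mathbb E_\pi\sum_{t\le T}\big(K_t+n\llbracket r(\mathbf X_{t+1})>\varepsilon\rrbracket\big).\tag{9}$$

*Moreover, $U(\pi_\varepsilon)\le\varepsilon$ and $F(\pi_\varepsilon)\le F(\pi)+U(\pi)/\varepsilon$. For large $n$ and $\varepsilon=\exp(-nE(F-5/\sqrt n))$, Alg. 1 is feasible for Probs. 1–2 and attains (5)–(6).*

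*Proof.* See Appendix F.

Taking $\varepsilon=nU(\pi)$ gives a guarantee for every system size. With one extra recovery per step on average, Alg. 1 comes within a factor $n$ of the unavailability of any strategy.

Algorithm 2 attains the first formula in (7). It monitors a sum of CUSUM statistics [13], [14].

> **Algorithm 2: Pooled-evidence recovery.** Let $h=\Lambda+\sqrt\Lambda$ and $\ell_i(o)=\ln\frac{Z_i(o\mid1)}{Z_i(o\mid0)}$. Start with $G_i=0$. At each step:
> 1. Set $G_i\leftarrow(G_i+\ell_i(O_{i,t}))^+$ for all $i$.
> 2. If $\sum_iG_i\ge h$, recover one node with the largest $G_i$ and reset its $G_i$ to $0$.
>
> *Local variant:* in step 2, recover and reset every node with $G_i\ge h$.

Algorithm 2 uses neither $p$ nor the coefficients $c_i$. The same controller is thus first-order optimal for every dependence structure in §IV-C.

## VI. Discussion of the Results

The results have three consequences for design.

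(i) The threshold structure found in [1] carries over to the system objective. It determines the optimal exponent, and it does so without a total positivity assumption on $Z$ (Thm. 1).

(ii) The system controller should be able to order recoveries. Under (D), selecting the voting nodes is not a substitute (Thm. 2).

(iii) Coordination also helps when nodes are recovered one at a time. For $f=3$, the limit in (8) is $24$.

The results also have restrictions. The attacker is stochastic and does not manipulate alerts, the detectors are known, and reconfiguration is free. All optimality statements except those of Prop. 1 are asymptotic, and we report no experiments.

The upper bounds in Thm. 1 need (C), which can be compatible with $n\ge2f+1+k$. For example, take $p=0.1$ as in [1], $\alpha=1/4$, and $k=n/2$. Then $E(F)\le\mathrm{kl}(\alpha\|p)<0.093$, so (C) holds for all $F\le0.28$. When (C) fails, we do not determine the optimal exponent.

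## VII. Related Work

### A. Intrusion-Tolerant Systems

Proactive recovery goes back to Ostrovsky and Yung [7] and to Castro and Liskov [5]. Sousa et al. [6] combine it with reactive recovery. Our node model is from [1], and [2] extends that model to a game.

The closest formulation is that of Hammar and Li [3], whose cost includes a penalty for exceeding $f$ and whose failures are dependent. They prove that multiagent rollout approximately improves a base policy. Belief aggregation [4] comes with an error bound stated in terms of the optimal cost function. These works use discounted costs and do not characterize the optimal failure probability. We are not aware of earlier results that determine it as (5)–(7) do.

### B. Sequential Detection and Stochastic Control

Chen and Li [9], Chen, Lee, and Li [10], and Lu, Chen, and Li [11] remove the most suspicious data streams until a conditional risk falls below a given level. They prove optimality among rules that meet this conditional constraint. Algorithm 1 and the monotonicity argument behind Prop. 1 adapt their idea. Such optimality does not in general extend to the unconditional risk [10], which is the subject of Thms. 1–3.

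The proof of Thm. 3 uses Page's statistic [13], Mei's idea of summing it over streams [14], and a change of measure in the style of Lai [15]. Rare-failure asymptotics for maintenance with observed states appear in [16].

The map (3) and the comparison of tails have counterparts in the cut-and-paste operator and the mass transport inequalities of Carinci et al. [12], who use them to prove a hydrodynamic limit. Our queue obeys Lindley's recursion [17].

Many-armed restless bandits also reduce to single-arm problems [18], [19]. In that literature the reward is additive over the arms, and exponential rates describe convergence to a fluid optimum. Here the objective is itself a rare-event probability.

## VIII. Conclusion and Future Work

We have determined the optimal reliability exponent of a large system of identical, independent nodes with enough parallel recovery capacity. With informative alerts, local recovery falls short of this exponent except in a degenerate case. For a fixed system with rare, persistent intrusions, we have found the optimal unavailability to first order, with and without coordination.

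Three questions remain open: the exponent when (C) fails, the exponent for large systems of different or dependent nodes, and the effect of an attacker who injects false alerts.

## Appendix A: Belief Dynamics and Risk

For laws on $\mathcal X$, define

$$d(\nu,\nu')=\sup_{z\in\mathcal X}\big(\bar\nu(z)-\bar\nu'(z)\big),\qquad\|\nu-\nu'\|=\int_{\mathcal X}|\bar\nu-\bar\nu'|\,dz.$$

Then $0\le d\le1$, and $d(\nu,\nu')=0$ if and only if $\nu\preceq\nu'$. The second quantity is the Wasserstein-1 distance.

**Lemma 1.**

(a) *If $x\le x'$, then $P(x,\cdot)\preceq P(x',\cdot)$.*

(b) *$d(\nu P,\nu'P)\le d(\nu,\nu')$.*

(c) *$\Gamma_F$ has a unique fixed point $\mu_F$, and $\|\mu_F-\mu_{F'}\|\le|F-F'|/(p+u)$.*

*Proof.* (a) The value $y(x,o)$ is nondecreasing in $x$ and in the likelihood ratio $Z(o\mid1)/Z(o\mid0)$. This ratio is stochastically larger under $Z(\cdot\mid1)$ than under $Z(\cdot\mid0)$. Hence it is stochastically nondecreasing in $x$ under the observation law $xZ(\cdot\mid1)+(1-x)Z(\cdot\mid0)$.

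(b) By (a), the function $g(x)=P(x,(z,\infty))$ is nondecreasing with values in $[0,1]$. Each set $\{g>s\}$ is an upper interval of $\mathcal X$, so $\nu(g>s)-\nu'(g>s)\le d(\nu,\nu')$. For closed intervals, this follows by taking left limits of the tails. Integrate over $s\in[0,1]$.

(c) The mean of $P(x,\cdot)$ is $p+(1-p-u)x$. The distance between two ordered laws is the difference of their means, so $\|P(x,\cdot)-P(x',\cdot)\|=(1-p-u)|x-x'|$. Mixing over an optimal coupling of $\nu$ and $\nu'$ and using (3), we get

$$\|\Gamma_F\nu-\Gamma_{F'}\nu'\|\le(1-p-u)\|\nu-\nu'\|+|F-F'|.$$

Banach's fixed-point theorem gives $\mu_F$. The same inequality gives the Lipschitz bound. ∎

Let $I(\nu)=\sup_{\theta\ge0}\int\chi_\theta\,d\nu$, so that $E(F)=I(\mu_F)$. On $[p,1]$, each $\chi_\theta$ is convex, nonincreasing, and $(1/p)$-Lipschitz. Therefore $I$ is nonincreasing with respect to $\preceq$ and $(1/p)$-Lipschitz with respect to $\|\cdot\|$. By Lemma 1(c), $E$ is Lipschitz in $F$.

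Define $\bar\theta$ by $pe^{\bar\theta}/(1-p+pe^{\bar\theta})=(1+\alpha)/2$. For $x\ge p$, the value $\psi_\theta(x)$ decreases in $\theta$ beyond $\bar\theta$. The supremum in $I$ is thus attained on $[0,\bar\theta]$.

**Lemma 2.** *There is a constant $C=C(p,\alpha)$ such that every $\mathbf x\in\mathcal X^n$ with empirical law $L$ satisfies*

$$e^{-nI(L)-C\sqrt n}\le r(\mathbf x)\le e^{-nI(L)}.$$

*Proof.* By Chernoff's bound, the failure probability of a voting set $\mathcal N$ is at most $\exp(-\sum_{i\in\mathcal N}\psi_\theta(x_i))$. This gives the upper bound, where we take $\mathcal N=\{i:\psi_\theta(x_i)>0\}$ in the adaptive case.

For the lower bound, fix a voting set of size $N$. If $N<4/(1-\alpha)^2$, the failure probability is at least $p^N$, which suffices because $I\ge0$.

Otherwise, tilt the law of each $S_i$ by $e^{\theta S_i}$. Let $\theta$ be the smallest nonnegative value for which the tilted mean of $\sum_{\mathcal N}S_i$ is at least $\alpha N+\sqrt N$. Then $\theta\le\bar\theta$. By Chebyshev's inequality, the tilted sum lies within $\sqrt N$ of its mean with probability at least $3/4$.

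If $\theta=0$, the failure probability is at least $3/4$. If $\theta>0$, the tilted mean equals $\alpha N+\sqrt N$. Undoing the tilt then shows that the failure probability is at least

$$\tfrac34\exp\Big(-\sum_{i\in\mathcal N}\psi_\theta(x_i)-2\bar\theta\sqrt N\Big)\ge\tfrac34e^{-nI(L)-2\bar\theta\sqrt n}.\qquad∎$$

**Lemma 3.** *Let $M$ be the empirical law of $n$ independent real random variables, and let $\xi=\sup_z|\bar M(z)-\mathbb E\bar M(z)|$. Then $\mathbb E\xi\le4/\sqrt n$, and $\mathbb Ee^{\lambda(\xi-4/\sqrt n)}\le e^{\lambda^2/(8n)}$ for all $\lambda\ge0$.*

*Proof.* Symmetrize with independent random signs and sort the variables. This bounds $\mathbb E\xi$ by $2/n$ times the expected maximal modulus of a simple random walk with $n$ steps. By Doob's $L^2$ inequality, that expectation is at most $2\sqrt n$.

Changing one variable changes $\xi$ by at most $1/n$. The second claim is then the moment generating function form of the bounded differences inequality [20]. ∎

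## Appendix B: Proof of Theorem 1

Let $L_t$ and $M_t$ be the empirical laws of $\mathbf X_t$ and $\mathbf Y_t$, and let $\xi_t=\sup_z|\bar M_t(z)-\overline{L_tP}(z)|$. Given the seed and the observations before step $t$, the $Y_{i,t}$ are independent with laws $P(X_{i,t},\cdot)$. Hence Lemma 3 applies to $\xi_t$ conditionally.

A recovery moves one point to $p$. Therefore, on $\mathcal X$,

$$\bar L_{t+1}\ge(\bar M_t-K_t/n)^+,\tag{10}$$

with equality if the recovered nodes are those with the largest $Y_{i,t}$.

**Lemma 4.** *For every $F'\in(0,1)$, every strategy, and every initial belief vector in $\mathcal X^n$,*

$$\sum_{t=2}^T\mathbb P[\mu_{F'}\preceq L_t]\ge T\Big(F'-\frac4{\sqrt n}\Big)-2-\frac1n\mathbb E\sum_{t\le T}K_t.$$

*Proof.* Let $Q_t=d(\mu_{F'},L_t)$. By (3), (10), and the inequality $a^+-b^+\le(a-b)^+$,

$$\bar\mu_{F'}-\bar L_{t+1}\le\big(\overline{\mu_{F'}P}-\bar M_t+K_t/n-F'\big)^+.$$

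Lemma 1(b) gives $\overline{\mu_{F'}P}-\bar M_t\le Q_t+\xi_t$. Thus

$$Q_{t+1}\le(Q_t+\xi_t+K_t/n-F')^+.\tag{11}$$

Treating the cases $Q_{t+1}>0$ and $Q_{t+1}=0$ separately, we obtain

$$Q_{t+1}-Q_t\le\xi_t+K_t/n-F'+\llbracket Q_{t+1}=0\rrbracket.$$

Sum over $t<T$ and take expectations. Then use $Q_1\le1$, $F'\le1$, and $\mathbb E\xi_t\le4/\sqrt n$. ∎

**Lower bound in (5).** Put $F_+=F+8/\sqrt n$, which is less than $1$ for large $n$. Let

$$\rho=e^{-nE(F_+)-C\sqrt n}=e^{-nE(F)+O(\sqrt n)}.$$

If $\mu_{F_+}\preceq L_t$, then $r(\mathbf X_t)\ge\rho$ by Lemma 2. Lemma 4 now gives

$$\sum_{t\le T}\mathbb P[\text{failure at }t]\ge\rho\Big(T\Big(F+\frac4{\sqrt n}\Big)-2-\frac1n\mathbb E\sum_{t\le T}K_t\Big).\tag{12}$$

Hence $F(\pi)\le F$ implies $U(\pi)\ge4\rho/\sqrt n$.

**Lower bound in (6).** Split the mission into blocks with lengths $T_j\in[n,2n]$. Condition on the seed and on all states and observations before block $j$. The block is then an instance of the model with an initial belief vector in $\{p,1-u\}^n$, so (12) applies to it.

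A block contains at most $2n$ failures. The conditional probability that it contains at least one is therefore at least

$$\frac{\rho}{2n}\Big(T_j\Big(F+\frac2{\sqrt n}\Big)-\frac1n\mathbb E[\text{recoveries in block }j\mid\text{past}]\Big).$$

Let $\varphi$ be the probability of a failure during the mission. Multiply the bound by the indicator of no failure before block $j$, take expectations, and sum over $j$. This yields

$$\varphi\ge\frac{\rho T}{2n}\Big((1-\varphi)\Big(F+\frac2{\sqrt n}\Big)-F\Big).$$

If $\varphi\le n^{-1/2}$, the outer bracket is at least $n^{-1/2}$. Thus $\varphi\ge\min\{n^{-1/2},\ \rho T/(2n^{3/2})\}$.

**Upper bounds.** Put $F_-=F-5/\sqrt n$, which is positive for large $n$. We always recover the nodes with the largest $Y_{i,t}$ and use the best voting set. Then (10) is an equality, and the argument for (11) gives

$$d(L_{t+1},\mu_{F_-})\le\big(d(L_t,\mu_{F_-})+\xi_t+F_--K_t/n\big)^+.\tag{13}$$

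Note that $d(L_1,\mu_{F_-})=0$ and that the controller knows $\xi_t$ when it chooses $K_t$.

*Case $k=n$.* Choose $K_t=\min\{n,\lceil n(F_-+\xi_t)\rceil\}$. Then $\mathbb EK_t\le nF$. By induction, $L_t\preceq\mu_{F_-}$ at all times: use (13) if $K_t<n$, and note that all beliefs return to $p$ if $K_t=n$. Lemma 2 gives

$$r(\mathbf X_t)\le e^{-nE(F_-)}\quad\text{for all }t,\text{ surely}.\tag{14}$$

*Case $k<n$.* Let $V_1=0$ and

$$K_t=\min\{k,\lceil n(V_t+\xi_t+F_-)\rceil\},\qquad V_{t+1}=(V_t+\xi_t+F_--k/n)^+.$$

Then also $V_{t+1}=(V_t+\xi_t+F_--K_t/n)^+$, so (13) implies $d(L_t,\mu_{F_-})\le V_t$. Furthermore,

$$K_t/n\le F_-+\xi_t+1/n+V_t-V_{t+1}.$$

Summing shows that $\mathbb E\sum_{t\le T}K_t\le nFT$ for every $T$.

Let $s=k/n-F_--4/\sqrt n$. By (C), $s\ge\sqrt{E(F)/2}+1/\sqrt n$, and so $2ns^2\ge nE(F)+2$. If $V_t>0$, then $\sum_{l=t-j}^{t-1}(\xi_l-4/\sqrt n)>js$ for some $j\ge1$. Applying Lemma 3 conditionally at each step with $\lambda=4ns$ gives

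$$\mathbb P[V_t>0]\le\sum_{j\ge1}e^{-2njs^2}\le e^{-nE(F)}.$$

In both cases, the strategy is feasible for Probs. 1–2. Its failure probability at each step is at most $e^{-nE(F_-)}+e^{-nE(F)}=e^{-nE(F)+O(\sqrt n)}$. This proves (5), and a union bound over $t\le T$ proves (6). ∎

## Appendix C: Proof of Theorem 2

We perturb the most recent observation of every node. A perturbation of size $\lambda$ costs $O(\lambda^2)$ in the exponent and lowers the exponent of the risk by $\Omega(\lambda)$.

Condition on the seed. The nodes then evolve independently, because the voting set does not affect their dynamics.

**Step 1: Selecting the times.** Let $\nu_t=\mathbb EL_t$. Taking expectations in (10) gives $\bar\nu_{t+1}\ge(\overline{\nu_tP}-\mathbb EK_t/n)^+$. The proof of Lemma 4 therefore applies to $\nu_t$, with $\xi_t=0$. It shows that $\mu_{F_+}\preceq\nu_t$ for at least

$$TF_+-2-\frac1n\mathbb E\sum_{t\le T}K_t\tag{15}$$

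of the times $t\in\{2,\dots,T\}$. Fix such a time.

**Step 2: The last observation matters.** Fix a node $i$ and its observations before step $t-1$. They determine $x=X_{i,t-1}$, and $X=X_{i,t}$ is a function of $O_{i,t-1}$. Let $X^{\min}$ and $X^{\max}$ be its extreme values. We claim that

$$X^{\max}-X^{\min}\ge c\,(X-p)(1-X)\tag{16}$$

for a constant $c\in(0,1]$ that depends only on $p$, $u$, and $Z$. There are three cases.

1. If every observation triggers a recovery, then $X=p$ and (16) is trivial.
2. If some but not all observations do, then $X^{\max}-X^{\min}\ge(1-p-u)pz_0$.
3. If none does, note that the fraction in (1) exceeds $x$ by $x(1-x)(Z(o\mid1)-Z(o\mid0))/\mathbb P[o]$. This quantity is nonpositive for some $o$. Hence
$$X^{\max}-X^{\min}\ge(1-p-u)\,p\,(1-x)\max_o\big(Z(o\mid1)-Z(o\mid0)\big).$$

In cases 2 and 3, the difference is at least a positive constant times $1-x$. Since $u\le1-x$, we also have $1-y(x,o)\le2(1-x)/z_0$. This proves (16).

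**Step 3: The perturbation.** Let $0<\lambda\le z_0/2$. Define a law $\mathbb Q$ for the observations up to step $t-1$ as follows. For each node and each history with $X^{\min}<X^{\max}$, move conditional probability $\lambda$ from an observation that gives $X^{\min}$ to one that gives $X^{\max}$. The nodes remain independent under $\mathbb Q$. Bounding the divergence by the $\chi^2$-divergence gives $D_{\rm KL}(\mathbb Q\|\mathbb P)\le2n\lambda^2/z_0$.

Let $\Delta_\theta(x)=\chi_\theta(x)-\chi_\theta(1)\ge0$. Since $\chi_\theta$ is convex and nonincreasing,

$$\chi_\theta(X^{\min})-\chi_\theta(X^{\max})\ge(X^{\max}-X^{\min})\,\Delta_\theta(X^{\min})\ge(X^{\max}-X^{\min})\,\Delta_\theta(X).$$

Together with (16), this gives $\mathbb E_{\mathbb Q}\int\chi_\theta\,dL_t\le\int\tilde\chi_\theta\,d\nu_t$, where

$$\tilde\chi_\theta(x)=\chi_\theta(x)-c\lambda(x-p)(1-x)\Delta_\theta(x).$$

The function $\tilde\chi_\theta$ is $(3/p)$-Lipschitz. It is also nonincreasing, because

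$$\tilde\chi_\theta(x)-\chi_\theta(1)=\frac{\Delta_\theta(x)}{1-x}\cdot\big[(1-x)-c\lambda(x-p)(1-x)^2\big]$$

is a product of two nonnegative, nonincreasing factors. Using $\mu_{F_+}\preceq\nu_t$ and Lemma 1(c), we obtain

$$\mathbb E_{\mathbb Q}\int\chi_\theta\,dL_t\le\int\chi_\theta\,d\mu_F-c\lambda\Phi(\theta)+O(n^{-1/2}),\tag{17}$$

where $\Phi(\theta)=\int(x-p)(1-x)\Delta_\theta(x)\,\mu_F(dx)$.

**Step 4: The gain is positive.** Since $y(x,o)>p$, (3) gives $\mu_F(\{p\})=F$. Also $\mu_F(\{1\})=0$. This is clear if $u>0$, and for $u=0$ it follows from $\mu_F(\{1\})=(\mu_F(\{1\})-F)^+$. Thus $\mu_F((p,1))=1-F>0$.

Let $\theta$ attain (4). We show that $\Phi(\theta)>0$. In the static case, (D) forces $\theta>0$, so $\Delta_\theta>0$ on $(p,1)$. In the adaptive case, $\Delta_\theta=\chi_\theta$. Then $\Phi(\theta)=0$ would imply $E(F)=F\chi_\theta(p)\le F\,\mathrm{kl}(\alpha\|p)$, which contradicts (D).

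The continuous function $\big(E(F)-\int\chi_\theta\,d\mu_F\big)+\Phi(\theta)$ therefore has a minimum $\eta_0>0$ on $[0,\bar\theta]$. Both of its terms are nonnegative and $c\lambda\le1$, so (17) gives

$$I(\mathbb E_{\mathbb Q}L_t)\le E(F)-c\lambda\eta_0+O(n^{-1/2}).$$

By Lemma 3 and the Lipschitz property of $I$, the same bound holds for $\mathbb E_{\mathbb Q}I(L_t)$.

**Step 5: Conclusion.** Jensen's inequality and Lemma 2 give

$$\ln\mathbb P[\text{failure at }t]\ge\mathbb E_{\mathbb Q}\ln r(\mathbf X_t)-D_{\rm KL}(\mathbb Q\|\mathbb P)\ge-n\Big(E(F)-c\lambda\eta_0+\frac{2\lambda^2}{z_0}\Big)-O(\sqrt n).$$

Choose $\lambda$ so small that $2\eta:=c\lambda\eta_0-2\lambda^2/z_0$ is positive. No constant depends on the strategy or the seed. Multiply the resulting bound on the failure probability by the count (15), average over the seed, divide by $T$, and let $T\to\infty$. We obtain

$$U(\pi)\ge8n^{-1/2}e^{-n(E(F)-2\eta)-O(\sqrt n)},$$

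which proves the theorem. ∎

## Appendix D: Proof of Theorem 3

We treat the general and the local case together. Let $\Upsilon$ denote the corresponding right-hand side in (7). Since $\Lambda\le\ln(1/p)$, we have $p\Lambda^j\to0$ for every fixed $j$.

**Construction.** For each $(i,t)$, draw independent variables $\omega_{i,t}\sim\mathrm{Uniform}[0,1]$, $O^0_{i,t}\sim Z_i(\cdot\mid0)$, and $O^1_{i,t}\sim Z_i(\cdot\mid1)$. In state $s$, node $i$ emits $O^s_{i,t}$. If it is healthy or recovered at step $t-1$, it is compromised at step $t$ exactly when $\omega_{i,t}\le p\,c_i(\mathcal I_{t-1})$. Call $(i,t)$ a *mark* if $\omega_{i,t}\le p$. Every intrusion begins at a mark.

Let $w=\lceil2\Lambda/\min_iD_i\rceil+1$. The *window* of $t$ consists of the steps $t-w+1,\dots,t$. Let $H_t$ be the event that all nodes are healthy at step $t-w$. It holds by convention if $t\le w$. Put

$$W_{i,t}(a)=\sum_{l=t-a}^{t-1}\ell_i(O^1_{i,l}).$$

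This is a sum of $a$ bounded independent terms, and its mean is $aD_i$.

A *pattern* $(\sigma,\mathbf a)$ consists of distinct nodes $\sigma=(i_1,\dots,i_m)$ and integer ages $a_1\ge\dots\ge a_m\ge0$. It is *strict* if the ages are distinct. Its *size* is $\sum_jD_{i_j}a_j$ in the general case and $\max_jD_{i_j}a_j$ in the local case. Counting lattice points gives, for fixed $b>0$,

$$\sum_{\substack{(\sigma,\mathbf a)\text{ strict}\\ \text{size}\le(b+o(1))\Lambda}}p^mc(\sigma)=(b^m+o(1))\Upsilon.\tag{18}$$

### Upper bounds

We analyze Alg. 2 and its local variant. All estimates are uniform in $t$.

*Invariant.* In the local variant, $\max_iG_i<h$ at the end of every step. In Alg. 2, $\sum_iG_i<h$ at the end of every step once $h\ge n^2\max_{i,o}|\ell_i(o)|$. Indeed, an update then adds at most $h/n$ to the sum, and a recovery removes at least $h/n$.

Suppose that node $i$ is compromised at step $t$ by an intrusion that began at step $t-a$. Then $(i,t-a)$ is a mark, and $G_i\ge W_{i,t}(a)$ at the end of step $t-1$. Hence $S_{i,t}=1$ implies the event

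$$\mathcal E_{i,t}=\{\exists a:\ (i,t-a)\text{ is a mark and }W_{i,t}(a)<h\}.$$

Hoeffding's inequality gives

$$\mathbb P[\mathcal E_{i,t}]\le p\sum_a\mathbb P[W_{i,t}(a)<h]=O(p\Lambda).\tag{19}$$

*Recovery frequency.* Recoveries of compromised nodes correspond to distinct marks, so they contribute at most $p$.

A node that is healthy at step $t$ has been healthy since its last recovery. Its statistic is therefore at most

$$G^0_{i,t}=\max_{0\le a\le t}\ \sum_{l=t-a+1}^t\ell_i(O^0_{i,l}).$$

The exponentials of these sums form a martingale in $a$ with mean $1$, so $\mathbb P[G^0_{i,t}\ge z]\le e^{-z}$. In the local variant, recoveries of healthy nodes thus contribute at most $e^{-h}=o(F)$.

If Alg. 2 recovers a healthy node $i$ at step $t$, there are two possibilities.

- All nodes are healthy and $\sum_jG^0_{j,t}\ge h$. By comparison with a sum of $n$ exponential variables, this has probability at most $(1+h)^ne^{-h}=o(F)$.
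- Some $\mathcal E_{j,t}$ occurs and $G^0_{i,t}\ge h/n$. These two events are independent, so this has probability $O(p\Lambda e^{-h/n})=o(F)$.

In both variants, the frequency is at most $p+o(F)$, which is eventually below $F$.

*Unavailability.* A failure at step $t$ yields a pattern from $m$ compromised nodes and the ages of their intrusions. All $(i_j,t-a_j)$ are marks. By the invariant, the sum of the $W_{i_j,t}(a_j)$ is less than $h$. In the local case, their maximum is less than $h$.

For a pattern of size $s>h+h^{3/4}$, this has probability at most $p^m\exp(-c'(s-h)^2/s)$ by Hoeffding's inequality, where $c'>0$ is a constant. There are $O(s^m)$ patterns of size at most $s$, so these patterns contribute $o(p^m)$ in total.

The remaining $O(\Lambda^m)$ patterns lie in the window. We distinguish three situations.

- The pattern is not strict. Such patterns contribute $O(p^m\Lambda^{m-1})$.
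- The event $H_t$ fails, or the window contains a further mark. By (19) and independence, this contributes $O((p\Lambda)^{m+1})$.
- Neither holds. Then the compromised set just before step $t-a_j$ is exactly $\{i_1,\dots,i_{j-1}\}$, and so
$$\omega_{i_j,t-a_j}\le p\,c_{i_j}(\{i_1,\dots,i_{j-1}\})\quad\text{for all }j.\tag{20}$$

The event (20) has probability $p^mc(\sigma)$. By (18) with $b=1$, the failure probability at step $t$ is at most $(1+o(1))\Upsilon$.

### Lower bounds

Let $\pi$ satisfy $F(\pi)\le F$. We may assume that $U(\pi)\le\Upsilon$.

*The system is usually healthy.* Suppose that some node is compromised at a step and no node is recovered. Then the system fails at the next step with probability at least $(c_{\min}p)^{m-1}$, where $c_{\min}$ is the smallest coefficient. The long-run average of $1-\mathbb P[H_t]$ is therefore at most

$$nF+\Upsilon/(c_{\min}p)^{m-1}=o(1).\tag{21}$$

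*Coupling.* Fix $\delta\in(0,1/2)$ and $t>w$. For a strict pattern of size at most $(1-2\delta)\Lambda$, let $C_{\sigma,\mathbf a}$ be the event that (20) holds and the window contains no other mark. These events are disjoint, and $\mathbb P[C_{\sigma,\mathbf a}]=(1-o(1))p^mc(\sigma)$.

Define an array $\mathbf O^{\sigma,\mathbf a}$ of observations for the steps $t-w+1,\dots,t-1$. It uses $O^1$ for node $i_j$ from step $t-a_j$ on, and $O^0$ everywhere else. Let $\mathbf O^0$ be the array that uses $O^0$ throughout.

For an array $\mathbf o$, feed $\pi$ the true history up to step $t-w$, followed by $\mathbf o$. Let $A(\mathbf o)$ be the event that $\pi$ orders a recovery while it reads $\mathbf o$.

On $H_t\cap C_{\sigma,\mathbf a}$, the true observations agree with $\mathbf O^{\sigma,\mathbf a}$ until the first recovery in the window. Hence the system fails at step $t$ unless $A(\mathbf O^{\sigma,\mathbf a})$ occurs. The event $C_{\sigma,\mathbf a}$ is independent of the pair $(H_t,A(\mathbf O^{\sigma,\mathbf a}))$.

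*Change of measure.* Let $\beta_t$ be the probability that a recovery occurs in the window. If $H_t$ holds and the window has no marks, the true observations are $\mathbf O^0$. The window has no marks with probability $1-o(1)$, independently of $(H_t,A(\mathbf O^0))$. Thus $\mathbb P[H_t\cap A(\mathbf O^0)]\le2\beta_t$.

In the general case, consider the log-likelihood ratio between the laws of $\mathbf O^{\sigma,\mathbf a}$ and $\mathbf O^0$. Evaluated at $\mathbf O^{\sigma,\mathbf a}$, it equals $\sum_jW_{i_j,t}(a_j)$. Its mean is at most $(1-2\delta)\Lambda$ and its variance is $O(\Lambda)$, so it exceeds $(1-\delta)\Lambda$ with probability $o(1)$. Consequently,

$$\mathbb P[H_t\cap A(\mathbf O^{\sigma,\mathbf a})]\le o(1)+2nF^{\delta-1}\beta_t.\tag{22}$$

In the local case, apply the same argument to each node separately. The decision of node $i_j$ depends only on its own row of the array, whose log-likelihood ratio has mean $D_{i_j}a_j\le(1-2\delta)\Lambda$. The other rows are unchanged. A union bound over the nodes again gives (22).

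*Summation.* By (18) and (22),

$$\mathbb P[\text{failure at }t]\ge\big((1-2\delta)^m-o(1)\big)\,\Upsilon\,\big(\mathbb P[H_t]-o(1)-2nF^{\delta-1}\beta_t\big).$$

The long-run average of $\beta_t$ is at most $nwF$, and $wF^\delta\to0$. Averaging over $t$ and using (21) gives $U(\pi)\ge((1-2\delta)^m-o(1))\Upsilon$. Letting $\delta\to0$ proves (7).

### The ratio

If the $c_i$ do not depend on $\mathcal I$, then $c(\sigma)$ depends only on the set of nodes in $\sigma$. Summed over the orderings of this set, $v_{\rm loc}$ gives the volume $\prod_jD_{i_j}^{-1}$ of a box, and $v$ gives the volume $\prod_jD_{i_j}^{-1}/m!$ of a simplex.

If all $D_i$ equal $D$, then $v_{\rm loc}(\sigma)=D^{-m}/m!$ and $v(\sigma)=D^{-m}/(m!)^2$. Both cases give (8). ∎

## Appendix E: Proof of Corollary 2

Since $\chi_\theta$ is nonincreasing, $E(F)\le\mathrm{kl}(\alpha\|p)=(\alpha+o(1))\ln(1/p)$.

For an informative detector, run the local variant of Alg. 2 on every node and let all nodes vote. Apply Appendix D to a single node. For small $p$, the node has recovery frequency at most $F$ and is compromised with probability at most $q=O(p\ln(1/p))$ at each step. The nodes are independent, so Chernoff's bound gives $U(\pi)\le e^{-n\,\mathrm{kl}(\alpha\|q)}$ for all $n$. Theorem 1 then implies

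$$E(F)\ge\mathrm{kl}(\alpha\|q)=(\alpha+o(1))\ln(1/p).$$

For an uninformative detector, $y(x,o)=p+(1-p)x$. Then $\mu_F$ is the law of $1-(1-p)^{\lceil\omega/F\rceil}$ with $\omega$ uniform on $(0,1)$. This value is at least $1-e^{-\omega/\kappa}\ge\omega/(2\kappa)$. Since $\chi_\theta(x)\le\ln(1/x)$, we get

$$E(F)\le\int_0^1\ln(2\kappa/\omega)\,d\omega=1+\ln(2\kappa).\qquad∎$$

## Appendix F: Proof of Proposition 1

For $\mathbf y\in\mathcal X^n$ and a set $A$ of nodes, let $\mathbf y^A$ be $\mathbf y$ with the coordinates in $A$ replaced by $p$. Call $A$ *feasible* if $r(\mathbf y^A)\le\varepsilon$. The set of all nodes is always feasible. Define $\mathsf V_0=0$ and

$$\mathsf J_T(\mathbf y)=\min_{A\text{ feasible}}\big(|A|+\mathsf V_{T-1}(\mathbf y^A)\big),\qquad\mathsf V_T(\mathbf x)=\mathbb E[\mathsf J_T(\mathbf Y)\mid\mathbf X=\mathbf x].$$

We show by induction that $\mathsf V_T$ is symmetric, is nondecreasing, and changes by at most $1$ when one coordinate changes.

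Since $r$ and $\mathsf V_{T-1}$ are symmetric and nondecreasing, so is $\mathsf J_T$. Suppose that $\mathbf y$ and $\mathbf y'$ differ only in coordinate $i$, and let $A$ be optimal for $\mathbf y'$. Then $\mathbf y^{A\cup\{i\}}\le(\mathbf y')^A$, so $\mathsf J_T(\mathbf y)\le1+\mathsf J_T(\mathbf y')$. All three properties pass to $\mathsf V_T$ by coupling the coordinates and using Lemma 1(a).

Let $A_j$ index the $j$ largest coordinates of $\mathbf y$, with the sets chosen to be nested. Among sets of size $j$, the set $A_j$ gives the coordinatewise smallest sorted vector. It is therefore feasible whenever some set of size $j$ is, and it has the lowest cost among them. Moreover,

$$j+\mathsf V_{T-1}(\mathbf y^{A_j})\le j+1+\mathsf V_{T-1}(\mathbf y^{A_{j+1}}).$$

Hence the smallest feasible $A_j$ attains the minimum, and $\mathsf V_T$ is the expected number of recoveries of Alg. 1 in $T$ steps.

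Recovering all nodes costs $n$ and gives the smallest possible vector. Thus every set $A$, feasible or not, satisfies

$$\mathsf J_T(\mathbf y)\le|A|+n\llbracket r(\mathbf y^A)>\varepsilon\rrbracket+\mathsf V_{T-1}(\mathbf y^A).$$

Applying this inequality along the trajectory of $\pi$ proves (9).

The bound $U(\pi_\varepsilon)\le\varepsilon$ holds by construction. Markov's inequality gives $\mathbb P_\pi[r(\mathbf X_t)>\varepsilon]\le\mathbb P_\pi[\text{failure at }t]/\varepsilon$, which together with (9) bounds $F(\pi_\varepsilon)$.

Finally, let $\varepsilon=e^{-nE(F_-)}$ and apply (9) to the strategy that satisfies (14). It follows that Alg. 1 makes at most $nFT$ recoveries in expectation for every $T$. Its failure probability at each step is at most $\varepsilon=e^{-nE(F)+O(\sqrt n)}$. ∎

## References

[1] K. Hammar and R. Stadler, "Intrusion tolerance for networked systems through two-level feedback control," *Proc. IEEE/IFIP DSN*, 2024. arXiv:2404.01741.

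[2] K. Hammar and R. Stadler, "Intrusion tolerance as a two-level game," *Decision and Game Theory for Security*, Springer, 2025.

[3] K. Hammar and Y. Li, "Recovery control in replicated systems through autonomous multiagent rollout," arXiv:2607.11187, 2026.

[4] K. Hammar, Y. Li, T. Alpcan, E. C. Lupu, and D. Bertsekas, "Adaptive network security policies via belief aggregation and rollout," arXiv:2507.15163, 2025.

[5] M. Castro and B. Liskov, "Practical Byzantine fault tolerance and proactive recovery," *ACM Trans. Comput. Syst.*, vol. 20, no. 4, 2002.

[6] P. Sousa, A. N. Bessani, M. Correia, N. F. Neves, and P. Verissimo, "Highly available intrusion-tolerant services with proactive-reactive recovery," *IEEE Trans. Parallel Distrib. Syst.*, vol. 21, no. 4, 2010.

[7] R. Ostrovsky and M. Yung, "How to withstand mobile virus attacks," *Proc. ACM PODC*, 1991.

[8] G. S. Veronese, M. Correia, A. N. Bessani, L. C. Lung, and P. Verissimo, "Efficient Byzantine fault-tolerance," *IEEE Trans. Comput.*, vol. 62, no. 1, 2013.

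[9] Y. Chen and X. Li, "Compound sequential change-point detection in parallel data streams," arXiv:1909.05903.

[10] Y. Chen, Y.-H. Lee, and X. Li, "Item quality control in educational testing: Change point model, compound risk, and sequential detection," arXiv:2008.10104.

[11] Z. Lu, Y. Chen, and X. Li, "Optimal parallel sequential change detection under generalized performance measures," arXiv:2206.08435.

[12] G. Carinci, A. De Masi, C. Giardinà, and E. Presutti, "Hydrodynamic limit in a particle system with topological interactions," arXiv:1307.6385.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[14] Y. Mei, "Efficient scalable schemes for monitoring a large number of data streams," *Biometrika*, vol. 97, no. 2, 2010.

[15] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

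[16] M. N. Katehakis and C. Derman, "On the maintenance of systems composed of highly reliable components," *Management Science*, vol. 35, no. 5, 1989.

[17] D. V. Lindley, "The theory of queues with a single server," *Math. Proc. Cambridge Philos. Soc.*, vol. 48, no. 2, 1952.

[18] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, no. 3, 1990.

[19] N. Gast, B. Gaujal, and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, §6.1.
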